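# A SHORT PROOF FOR THE PRIMAL-DUAL ALGORITHM OF THE OPTIMAL TOOL MODULE DESIGN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Hirabayashi, Suzuki and Tsuchiya solve the LP relaxation of the optimal tool module design problem by a network flow method, Algorithm D. Their main theorem states that the algorithm is finite and returns optimal primal and dual solutions. In this paper, the theorem is derived from one invariant: two nested sets of heavily loaded tools enclose the magazine size, and each round brings them closer together. The assumptions are the original ones, namely that profits are nonnegative reals, every part needs a tool, and the magazine size does not exceed the number of tools. The proof is self-contained and covers the finiteness of the flow augmentations.

## 1. Introduction

The magazine of a numerically controlled machine tool holds a limited number of tools, and a part can be processed only when all of its tools are mounted. It is therefore natural to look for the set of tools which earns the largest profit without a change of tools. Hirabayashi, Suzuki and Tsuchiya [7] named this the *optimal tool module design problem* (OTMP) and solved it by branch and bound. Their bounds come from an LP relaxation, which is solved by their Algorithm D. The validity of this algorithm is the main theorem (Theorem 3) of [7].

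In [7], the theorem is proved by following each tool after it leaves the working set of the algorithm. Three lemmas check twelve optimality conditions over all later steps. In the hardest case, the argument also goes back to the earlier step at which a second tool was removed. We know of no other proof of the theorem.

Related procedures have been widely studied. The closest is the decomposition algorithm of Fujishige [6], whose theory extends the optimal flows of Megiddo [8]. It splits the difference of two nested sets at an average value, and Algorithm D may be viewed as following one branch of this recursion. The accounts in [9,10] start from the chain of optimal sets of a parametric problem. LP relaxations of the more general precedence constrained knapsack problem are treated by nested sets in [1,3].

In this paper, we give a direct proof in which only the current state of Algorithm D is examined. Two of its ideas are borrowed. The sets which we call closed correspond to the tight level sets of [6], and to the sets which are both "top" and "tight" in Frank and Murota [5]. The use of distances to bound the number of augmentations is due to Dinic [2] and to Edmonds and Karp [4]. Our contribution is to show that a pair of closed sets accounts for the whole algorithm, including its stopping test and its four-way branching. No result of [7] or of the other references is assumed.

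## 2. Description of the Problem

Let $M=\{1,\dots,m\}$ be the set of tools and $N=\{1,\dots,n\}$ the set of parts. Part $j$ has a real profit $\pi_j\ge 0$ and needs a set $I(j)\subseteq M$ of tools. Put $E=\{(i,j)\mid i\in I(j)\}$, and let the integer $k$ be the magazine size. We assume that $1\le k\le m$ and that each $I(j)$ is nonempty. Algorithm D is defined only in this case, and the reducing rules of [7] ensure it.

The relaxation and its dual are

$$
\begin{aligned}
(\bar P)\qquad &\text{maximize } \sum_{j\in N}\pi_jv_j\\
&\text{subject to } v_j\le u_i\ \ ((i,j)\in E),\quad \sum_{i\in M}u_i\le k,\quad u\in[0,1]^M,\ v\in[0,1]^N,\\[2mm]
(\bar D)\qquad &\text{minimize } k\lambda+\sum_{i\in M}\mu_i\\
&\text{subject to } \sum_{i\in I(j)}x_{ij}=\pi_j\ \ (j\in N),\quad a_i\le\lambda+\mu_i\ \ (i\in M),\quad x,\lambda,\mu\ge0,
\end{aligned}
$$

where $a_i=\sum_{j:(i,j)\in E}x_{ij}$ is the *load* of tool $i$. A vector $x\ge 0$ satisfying the equations of $(\bar D)$ is called a *flow*. It distributes the profit of each part among the tools of that part.

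Any feasible solutions of the two problems satisfy

$$
\sum_{j\in N}\pi_jv_j=\sum_{(i,j)\in E}x_{ij}v_j\ \le\ \sum_{(i,j)\in E}x_{ij}u_i=\sum_{i\in M}a_iu_i\ \le\ k\lambda+\sum_{i\in M}\mu_i. \tag{2.1}
$$

Hence both solutions are optimal if both inequalities hold with equality.

## 3. Algorithm for Solving $(\bar D)$

The algorithm keeps a flow $x$ and a working set $I\subseteq M$. It levels the loads on $I$ as far as possible, tests the result, and removes some tools from $I$. A removed tool keeps its value $u_i$. Throughout, we write

$$A=\{i\in M\setminus I\mid u_i=1\},\qquad B=A\cup I.$$

The step numbers below are those of [7], whose labelling procedure is written here as a breadth-first search. One passage from step 3 to step 9 is called a *round*.

**Algorithm D.**

**(step 1)** Form a flow by assigning each $\pi_j$ wholly to one tool of $I(j)$. Set $I=M$.

**(step 2)** Carry out the computation and test of step 9. If the test fails, continue with step 3.

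**(step 3)** Let $\bar x$ be the mean load on $I$. A tool $i\in I$ is a *surplus tool* while $a_i>\bar x$, and a *deficit tool* while $a_i<\bar x$.

**(steps 4–6)** Form a directed graph on the disjoint union of $I$ and $N$. For each $(i,j)\in E$ with $i\in I$, it has the arc $j\to i$, and also the arc $i\to j$ if $x_{ij}>0$. Search it breadth-first from all surplus tools at once. If no deficit tool is reached, let $L$ be the set of tools reached, including the surplus tools, and go to step 9.

**(steps 7–8)** Otherwise the search gives a path from a surplus tool $p$ to a deficit tool $q$. Let $\varepsilon$ be the least of $a_p-\bar x$, $\bar x-a_q$ and the values $x_{ij}$ on the arcs $i\to j$ of the path. *Augment* the flow: subtract $\varepsilon$ from $x_{ij}$ on these arcs, and add $\varepsilon$ to $x_{ij}$ on the arcs $j\to i$ of the path. Return to step 4.

**(step 9)** Let $\lambda$ be the $k$-th largest load on $M$, and let $\mu_i=\max(0,a_i-\lambda)$ for $i\in M$. Divide $I$ into $I_1$, $I_F$, $I_0$ according as $a_i>\lambda$, $a_i=\lambda$, $a_i<\lambda$. Set

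$$
u_i=\begin{cases}1 & (i\in I_1),\\ (k-|A|-|I_1|)/|I_F| & (i\in I_F),\\ 0 & (i\in I_0),\end{cases}
\qquad v_j=\min_{i\in I(j)}u_i\quad(j\in N).
$$

Go to step 11 if the following test succeeds:

$$v_j=u_i\quad\text{whenever } x_{ij}>0. \tag{3.1}$$

**(step 10)** Apply the appropriate case and return to step 3.

1) If $\lambda>\bar x$, replace $I$ by $L$.
2) If $\lambda<\bar x$, replace $I$ by $I\setminus L$.
3) If $\lambda=\bar x$ and $|A|+|L|\ge k$, set $u=0$ on $I\setminus L$ and replace $I$ by $L$.
4) If $\lambda=\bar x$ and $|A|+|L|<k$, set $u=1$ on $L$ and replace $I$ by $I\setminus L$.

**(step 11)** Output $(u,v)$ and $(x,\lambda,\mu)$.

A few evident misprints in the text of [7] have been corrected. In step 6, "$S_i=t_j$" and "$S_i>0$" are read as "$s_i=t_j$" and "$S_i<0$". In steps 6 and 7, the subscript $j_0$ of $s$, $S$ and $\sigma$ is read as $i_0$. In step 9, "$i\in I$ and $u_i=1$" is read as "$i\notin I$ and $u_i=1$", as in the proof of Lemma 3 there.

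We now prove the validity of the algorithm. Call a set $C\subseteq M$ *closed* for the current flow if

- **(a)** $a_i\ge a_h$ for all $i\in C$ and $h\in M\setminus C$, and
- **(b)** $I(j)\subseteq C$ whenever $i\in C$ and $x_{ij}>0$.

The invariant is

$$A\text{ and }B\text{ are closed},\qquad |A|<k\le|B|,\qquad u=0\text{ outside }B. \tag{3.2}$$

**Lemma 1.** If (3.2) holds at step 3, then step 9 is reached after finitely many augmentations, and (3.2) still holds. At that time $L\ne I$, the set $C=A\cup L$ is closed, and

$$a_i\ge\bar x\quad(i\in C),\qquad a_i\le\bar x\quad(i\in M\setminus C). \tag{3.3}$$

*Proof:* An augmentation keeps $x$ a flow. It changes only the loads $a_p$ and $a_q$, moving each by $\varepsilon$ toward $\bar x$ without passing it. Thus it preserves the mean load on $I$, and property (a) of $A$ and $B$. It increases $x_{hj}$ only if $h\in I$ and some $i\in I$ already has $x_{ij}>0$. In that case $h\notin A$ and $I(j)\subseteq B$, so (b) is preserved too.

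For finiteness, let $d(w)$ be the distance from the surplus tools to the node $w$. Call an arc $w\to w'$ *forward* if $d(w')=d(w)+1<\infty$. The search path consists of forward arcs. An augmentation creates no surplus or deficit tool, and every arc it creates is the reverse of a forward arc. Hence no distance decreases, and $d$ changes at most $(m+n)^2$ times. An augmentation which leaves $d$ unchanged creates no forward arc and, by the choice of $\varepsilon$, eliminates a forward arc, a surplus or a deficit. At most $m+2|E|$ such augmentations can occur in succession. So step 9 is reached.

Now $L$ contains every surplus tool and no deficit tool. This gives (3.3) on $I$. Outside $I$, (3.3) follows from (a) for $A$ and $B$, since $\bar x$ is the mean load on $I$. Hence $C$ satisfies (a). If $i\in L$ and $x_{ij}>0$, then $I(j)\subseteq A\cup I$ and the search reaches all of $I(j)\cap I$, so $I(j)\subseteq C$. Since $A$ satisfies (b), so does $C$. Finally, $I$ is nonempty by (3.2). If $L$ is also nonempty, there is a surplus tool and hence a deficit tool, which lies outside $L$. Thus $L\ne I$. □

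**Lemma 2.** If (3.2) holds, then step 9 is well defined, and its solutions are optimal whenever the test (3.1) succeeds. The test succeeds if all loads on $I$ are equal.

*Proof:* By (a), the tools can be listed in nonincreasing order of load with $A$ first, $I$ next and $M\setminus B$ last. The $k$-th tool of this list belongs to $I$, and hence to $I_F$. Therefore

$$|A|+|I_1|<k\le|A|+|I_1|+|I_F|.$$

It follows that $u$ is well defined, $0\le u_i\le1$ and $\sum_iu_i=k$. By the definitions of $v$, $\lambda$ and $\mu$, both solutions are feasible. The list also shows that, on all of $M$, $u_i=1$ if $a_i>\lambda$ and $u_i=0$ if $a_i<\lambda$. Hence $a_iu_i=\lambda u_i+\mu_i$, and summing gives equality in the second inequality of (2.1). The test (3.1) gives equality in the first.

If all loads on $I$ are equal, then $u$ is $1$ on $A$, constant on $I$ and $0$ outside $B$. So each set $\{h\in M\mid u_h\ge u_i\}$ is $A$, $B$ or $M$. When $x_{ij}>0$, this set contains $I(j)$ by (b), which means that $v_j=u_i$. □

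**Theorem** (Theorem 3 of [7])**.** Let $1\le k\le m$, and let $\pi_j\ge0$ and $I(j)\ne\emptyset$ for all $j\in N$. Whatever choices are made in step 1 and in the searches, Algorithm D terminates after finitely many steps, in at most $m$ rounds. Its output is optimal for $(\bar P)$ and $(\bar D)$.

*Proof:* After step 1 we have $A=\emptyset$ and $B=M$, so (3.2) holds. Suppose that a round begins with (3.2) and its test fails. By Lemma 2 the loads on $I$ are not all equal, so $L\ne\emptyset$. By Lemma 1, $C=A\cup L$ is a closed set lying strictly between $A$ and $B$.

If $|C|\ge k$, then $\lambda\ge\bar x$ by (3.3), and case 1) or 3) applies. The removed tools, those of $I\setminus L$, have $u_i=0$. This is prescribed in case 3), and follows from $a_i\le\bar x<\lambda$ in case 1). Thus $(A,B)$ becomes $(A,C)$.

If $|C|<k$, then $\lambda\le\bar x$ by (3.3), and case 2) or 4) applies. The removed tools, those of $L$, have $u_i=1$. This is prescribed in case 4), and follows from $a_i\ge\bar x>\lambda$ in case 2). Thus $(A,B)$ becomes $(C,B)$.

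Either way, (3.2) is preserved and $I=B\setminus A$ becomes a smaller nonempty set. Hence the test succeeds at step 2 or within $m$ rounds. Each round is finite by Lemma 1, and the output is optimal by Lemma 2. □

## 4. Numerical Example

Let $m=4$, $k=2$, $I(1)=\{1\}$, $I(2)=\{2,3\}$, $I(3)=\{3,4\}$ and $\pi=(10,5,1)$. Start with $x_{11}=10$, $x_{22}=5$ and $x_{43}=1$. The test at step 2 fails, and Table 1 shows how $A$ and $B$ then approach each other.

Table 1. State at step 9 in each round

| Round | $A$ | $B$ | $\bar x$ | Loads | $L$ | $\lambda$ | Action |
|---|---|---|---|---|---|---|---|
| 1 | ∅ | {1,2,3,4} | 4 | (10, 4, 1, 1) | {1} | 4 | case 4) |
| 2 | {1} | {1,2,3,4} | 2 | (10, 3, 2, 1) | {2,3} | 3 | case 1) |
| 3 | {1} | {1,2,3} | 5/2 | (10, 5/2, 5/2, 1) | ∅ | 5/2 | stop |

The output has $u=(1,1/2,1/2,0)$, $v=(1,1/2,0)$, $\lambda=5/2$ and $\mu=(15/2,0,0,0)$. Both objective values are $25/2$.

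## 5. Concluding Remarks

We have shown that Algorithm D is a bisection on closed sets. This simplifies the proof in [7] in three respects.

(1) The four cases of step 10 become one rule: replace $A$ or $B$ by $C$ so that $|A|<k\le|B|$ remains true.

(2) No removed tool is traced through earlier or later rounds, since (3.2) records all that is needed about it.

(3) Feasibility and optimality are checked once, in Lemma 2, for all tools together.

The proof also needs none of the preparation used for the decomposition methods of [6,9,10]. It does not involve submodularity, the max-flow min-cut theorem or the breakpoints of a parametric problem.

Finally, it supplies two points which are not argued in [7]. The fraction in step 9 is defined and lies in $(0,1]$. The loop of steps 4–8 is finite even for irrational profits, and the count in Lemma 1 bounds its length by a polynomial in $m$ and $n$.
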